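# Dimension of Activity in Neural Networks with Delocalized Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross covariances of a nonlinear recurrent network determine the dimension of its activity. For independent and identically distributed (i.i.d.) couplings, cavity calculations indicate that they equal those of a linear network driven by independent noise. Here, we determine which coupling matrices of bounded norm have this property. We prove that linear equivalence holds for all smooth single-unit dynamics, at any gain and on any fixed time window, if and only if the couplings satisfy a deterministic delocalization condition. The condition holds for every orthogonally invariant ensemble and for small independent couplings with general variance profiles. For statistically homogeneous networks, we obtain one formula for the four-point function that contains the known i.i.d., partially symmetric, and random-mode results. It also solves the case of random orthogonal couplings, which maximize the dimension among couplings with independent uniform singular vectors.

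---

Computation in a neural circuit depends on how its units fluctuate together. Dynamical mean-field theory (DMFT) describes one unit of a large random network [1]. It has been made rigorous for several classes of couplings, including rotationally invariant and certain deterministic ones [2–4]. Collective quantities such as the dimension of activity require more, because they sum $N^2$ cross covariances that individually vanish.

Clark, Abbott, and Litwin-Kumar [5] calculated the second moment of these cross covariances with a two-site cavity method. They treated i.i.d. and partially symmetric couplings, and doubted that their method could accommodate global constraints such as orthogonality. A path-integral calculation later covered sums of Gaussian rank-one modes [6]. Shen and Hu [7] proposed a stronger statement, linear equivalence: after each unit's linear response is subtracted, the residuals act as independent noise. Clark [8] and Wakhloo [9] derived this for i.i.d. couplings. These are physics derivations, and they concern ensembles built from independent random variables.

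In this Letter, we prove a necessary and sufficient condition for linear equivalence that involves no randomness in the couplings. We create a cavity in the *tangent* dynamics, where a unit can be removed exactly, and obtain concentration from the noise or initial conditions. We then calculate the four-point function, including for globally constrained couplings. Our averages are over noise and initial conditions at fixed couplings. Infinite-time averages are treated under additional assumptions.

*Model & Order Parameters:* Time ranges over $[0,T]$ or $\{0,\dots,T\}$, with integrals read as sums in the second case. The network is

$$\phi_i(t)=F_i(t;\eta_i,\xi_i),\qquad \eta_i(t)=\sum_jJ_{ij}\phi_j(t),\qquad \|J\|\le L. \tag{1}$$

The $\xi_i$ are independent standard Gaussian vectors, possibly including Brownian paths. They supply initial conditions and any noise.

We assume that the units are *admissible*: $F_i(t)$ depends on $\eta_i$ only before time $t$, and has continuous derivatives of orders one to three in $(\eta_i,\xi_i)$, bounded by $L$. Functional derivatives in $\eta_i$ are bounded pointwise in time. Derivatives in $\xi_i$, along Cameron–Martin directions for paths, are bounded as multilinear forms. Everything is measurable in time, and $F_i(t;0,\xi_i)$ is bounded in $t$.

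The $F_i$ may differ between units, include external inputs, and depend on $J$. The model of [1] with Gaussian initial conditions is admissible at every gain. A *readout* $y_i(t)$ is any admissible functional of $(\eta_i,\xi_i)$, such as $\phi_i$ or a pre-activation $x_i$. We set $\mathbf C^{yy'}(t,s)=\operatorname{Cov}(y(t),y'(s))$ and $\mathbf C^y=\mathbf C^{yy}$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|X\|_2=N^{-1/2}\|X\|_F$. Thus $\|X\|_2\to0$ means that the root-mean-square entry is $o(N^{-1/2})$. Constants $K$ depend only on $L,T$ unless stated otherwise, and estimates are uniform in time arguments.

Products of kernels include integration over time. A bounded kernel supported on $s<t$ satisfies $\|X^n(t,s)\|\le K^n/n!$. Hence any power series with exponentially bounded coefficients, such as $(1-X)^{-1}$, converges on it. An instantaneous term in a kernel is counted as a point mass, and bounds apply to both parts.

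Let $A^y(t,s)$ be the diagonal matrix of partial derivatives $\delta y_i(t)/\delta\eta_i(s)$. Let $B^y(t)$ be the block-diagonal matrix whose $i$th row is $\partial y_i(t)/\partial\xi_i$. We omit the superscript when $y=\phi$. Define

$$G=(1-JA)^{-1},\quad U_i=G_{ii},\quad S_i^y=\langle A_i^yU_i\rangle\langle U_i\rangle^{-1},\quad r_i^y=y_i-S_i^y\eta_i, \tag{2}$$

where $\langle\cdot\rangle$ averages over $\xi$. The two averages are the responses of $y_i$ and $\eta_i$ to an input at site $i$. Let $\mathbf S=\operatorname{diag}(S_i)$, and let $\boldsymbol\Delta(t,s)$ be the diagonal part of $\operatorname{Cov}(r(t),r(s))$. Both consist of single-unit statistics.

A *word* of length $k$ is a product $W=D_0J_1D_1\cdots J_kD_k$, with $J_l\in\{J,J^T\}$ and $D_l$ diagonal of norm at most one. It is *ordered* if every $J$ precedes every $J^T$. Put

$$\ell_k(J)=\sup_{W\text{ ordered, length }k}\Big(\frac1N\sum_i\max_{j\ne i}W_{ij}^2\Big)^{1/2}. \tag{3}$$

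A sequence of matrices is *delocalized* if $\ell_k(J)\to0$ for every $k$ as $N\to\infty$. We write $O(\varepsilon)$ for a quantity bounded by $\sum_{k\ge1}K^k\ell_k(J)/k!$. Since $\ell_k\le L^k$, this vanishes for delocalized couplings. Our main result is the following.

**Theorem 1.** *(a) For every $N$, every $J$ with $\|J\|\le L$, and all admissible units and readouts,*

$$\big\|\operatorname{offdiag}\operatorname{Cov}(r^y(t),r^{y'}(s))\big\|_2=O(\varepsilon), \tag{4}$$

$$\big\|\mathbf C^\phi-(1-\mathbf SJ)^{-1}\boldsymbol\Delta(1-\mathbf SJ)^{-T}\big\|_2=O(\varepsilon), \tag{5}$$

$$\big\|\langle G\rangle-(1-J\mathbf S)^{-1}\big\|_2=O(\varepsilon) \tag{6}$$

*at all pairs of times. The transpose in Eq. 5 acts on sites and times.*

*(b) If a bounded sequence $J$ is not delocalized, there are admissible discrete-time units on a fixed window for which the errors in Eqs. 4 and 5 do not tend to zero.*

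Call a sequence $J$ *homogeneous* if, for each $k$, applying one permutation to the entries of all the $D_l$ changes $\operatorname{tr}W$ by $o(1)$, uniformly over words of length $k$ and permutations. The four-point function is

$$\psi^y(t_1,t_2,t_3,t_4)=\frac1N\sum_{i\ne j}\mathbf C^y_{ij}(t_1,t_2)\,\mathbf C^y_{ij}(t_3,t_4).$$

Let $C^{yy'}=\operatorname{tr}\mathbf C^{yy'}$ and $S^y=N^{-1}\sum_iS_i^y$. Let $\mathcal S_k^y$ denote $S^y$ acting on the $k$th time argument.

**Theorem 2.** *Let $J$ be delocalized and homogeneous. Let the units and readouts be the same for all $i$ and $N$, and odd in $(\eta_i,\xi_i)$. Then*

$$\psi^\phi=\big[M_J(\mathcal S_1,\mathcal S_2,\mathcal S_3,\mathcal S_4)-1\big]\,C^\phi\otimes C^\phi+o(1), \tag{7}$$

*where, with $\Pi(u,v)=(1-uJ)^{-1}(1-vJ^T)^{-1}$,*

$$M_J(u_1,u_2,u_3,u_4)=\frac{\operatorname{tr}[\Pi(u_1,u_2)\Pi(u_3,u_4)^T]}{\operatorname{tr}\Pi(u_1,u_2)\,\operatorname{tr}\Pi(u_3,u_4)}.$$

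The hypotheses on $J$ hold widely (Appendix B).

**Proposition 3.** *Suppose that, almost surely, $\|J\|\le L$ for all large $N$. The following hold almost surely.*

*(a) If the law of $J$ is invariant under orthogonal conjugation, then $J$ is delocalized and homogeneous. The errors in Eqs. 4–6 are $O(\sqrt{\log N/N})$, simultaneously for all admissible units.*

*(b) Suppose $J_{ii}=0$ and the pairs $(J_{ij},J_{ji})$, $i<j$, are independent and centered. If $\sum_j\mathbb E(J_{ij}^2+J_{ji}^2)\le L$ for all $i$, and $|J_{ij}|\le b_N$ with $b_N^2\log N\to0$, then $J$ is delocalized. It is homogeneous if its law is invariant under relabeling of units.*

*(c) Both properties survive the addition of any bounded matrix $E$ with $\|E\|_2\to0$, even one that depends on $J$.*

For comparison, the rate predicted in [8] for i.i.d. couplings is $N^{-1/2}$.

*Cavity method for the tangent dynamics.*—We prove Theorem 1(a) using the Gaussian Poincaré inequality and covariance identity,

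$$\operatorname{Var}f\le\langle|\nabla f|^2\rangle,\qquad \operatorname{Cov}(f,h)=\langle\nabla f\cdot(\nabla h)'\rangle. \tag{8}$$

Here $\nabla$ is the gradient in $\xi$. From now on, a prime denotes evaluation at $\xi'=\theta\xi+\sqrt{1-\theta^2}\,\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$ and $\theta$ is independent and uniform on $[0,1]$. Combining these two facts is the idea behind Chatterjee's second-order Poincaré inequality [10].

Set $H=GJ$. Differentiating Eq. 1 gives $\nabla\eta=HB$, so all Jacobians, and hence all covariance matrices, have operator norm at most $K$. Let $\delta$ be the derivative along a unit vector in $(\xi,\tilde\xi)$ at fixed $\theta$. Since $|\delta\eta(t)|\le K$, admissibility gives

$$\|\delta A^y\|_F+\|\delta B^y\|_F\le K. \tag{9}$$

The same bound holds for the variation of any matrix built from these by products, causal inverses, and extraction of diagonals.

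Call a family $(m_i)$ *small* if $(N^{-1}\sum_i|m_i|^2)^{1/2}=O(\varepsilon)$ for every value of the noise. Time integrals of small families are small. Expanding $H=\sum_n(JA)^nJ$ expresses each of

$$H,\qquad H^T,\qquad \nabla\eta\,\nabla\eta'^T=HBB'^TH'^T \tag{10}$$

as a series of time integrals of ordered words, with total weight at most $K^k/k!$ at length $k$. Their off-diagonal row maxima are therefore small.

Call a family of random vectors $X_i$ *rigid* if the suprema of $|\delta X_i|$ over unit directions form a small family. Applying the Poincaré inequality to the component of $X_i$ along $\langle a_iX_i\rangle$ shows that

$$X_i\text{ rigid},\quad |a_i|\le K,\quad \langle a_i\mid\theta\rangle=0\quad\Longrightarrow\quad\langle a_iX_i\rangle\text{ is small}. \tag{11}$$

We now create the cavity. A superscript $(i)$ means that row $i$ of each of $A^y,B^y,\mathbf S^y$ is set to zero, while the other rows keep their actual values. Let $w_i$ be row $i$ of $H^{(i)}$, with entries $w_{il}$, and define

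$$\Gamma_i=w_{ii},\quad \Theta^{(i)}=H^{(i)}B^{(i)},\quad Z_i=w_iB^{(i)},\quad v_i=(1+A_iH_{ii})^{-1}\nabla\phi_i.$$

The resolvent identity reads $H-H^{(i)}=H_{\cdot i}A_iH^{(i)}_{i\cdot}=H^{(i)}_{\cdot i}A_iH_{i\cdot}$. Also $U_i=1+H_{ii}A_i$ and $\nabla\eta=\Theta^{(i)}+H^{(i)}_{\cdot i}\nabla\phi_i$. Together these give the exact relations

$$H_{i\cdot}=U_iw_i,\qquad \nabla\eta_i=U_i(Z_i+\Gamma_iB_i),\qquad \nabla\eta=\Theta^{(i)}+H_{\cdot i}v_i. \tag{12}$$

For a readout $y$, put

$$a_i=(A_i^y-S_i^y)U_i,\qquad P^{(i)}=(A^y-\mathbf S^y)^{(i)}\Theta^{(i)}+B^{y(i)}.$$

By Eq. 2, $\langle a_i\rangle=0$. By Eq. 12, $\nabla r_i^y$ equals $a_iZ_i$ plus a vector supported on the coordinates $\xi_i$. For $j\neq i$, Eq. 12 also gives $\nabla r_j^y=P_j^{(i)}+a_jw_{ji}v_i$, and $P_j^{(i)}$ vanishes on the coordinates $\xi_i$. Letting primed quantities refer to the second readout, we obtain, for $i\ne j$,

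$$\nabla r_i(t)\cdot\nabla r_j'(s)=\int du\,\Big[a_i(t,u)X_i(u)_j+a_j'(s,u)Y_j(u)_i\Big]. \tag{13}$$

Here

$$X_i(u)=P'^{(i)}(s)Z_i(u)^T,\qquad Y_j=w_j'd^{(j)},$$

where $d$ is diagonal with $d_i(u)=v_i'(u)\cdot\nabla r_i(t)$, and $d^{(j)}$ has entry $j$ removed. Both terms on the right of Eq. 13 vanish when $i=j$. By Eqs. 8 and 11, Eq. 4 follows once $X_i$ and $Y_j$ are shown to be rigid.

First, $\max_{l\ne i}|w_{il}|$ is small, because $w_i=U_i^{-1}H_{i\cdot}$. For any diagonal or block-diagonal $D$, at fixed time arguments,

$$|w_i\,\delta D^{(i)}|\le\max_{l\ne i}|w_{il}|\,\|\delta D\|_F.$$

Since $\delta w_i=w_i\,\delta A^{(i)}H^{(i)}$, Eq. 9 shows that $w_i$, $Z_i$, $w_iA^{(i)}$, and $Y_i$ are rigid.

For $X_i$, it remains to bound $\delta P'^{(i)}Z_i^T$. We have

$$\delta P^{(i)}=\delta A^{y(i)}\Theta^{(i)}+\delta B^{y(i)}+(A^y-\mathbf S^y)^{(i)}H^{(i)}\big(\delta A^{(i)}\Theta^{(i)}+\delta B^{(i)}\big).$$

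After multiplication by $Z_i^T$, the $\delta B$ terms are bounded by time integrals of $K\max_{l\ne i}|w_{il}|$. The $\delta A$ terms are bounded by time integrals of $K\max_{l\ne i}|\Theta_l'^{(i)}\cdot Z_i|$. Since $\Theta'^{(i)}$ vanishes on the coordinates $\xi_i$, Eq. 12 gives

$$\Theta_l'^{(i)}\cdot Z_i=(\nabla\eta_l'-H_{li}'v_i')\cdot(U_i^{-1}\nabla\eta_i).$$

These maxima are small by Eq. 10. This proves Eq. 4.

Equation 5 follows from the identity $\phi=(1-\mathbf SJ)^{-1}r$. For Eq. 6, row $i$ of $(A-\mathbf S)G$ is $a_i(e_i^T+w_iA^{(i)})$, with $y=\phi$. Its mean is small by Eq. 11. Averaging $G=1+J\mathbf SG+J(A-\mathbf S)G$ completes the proof. ∎

To prove Theorem 2, we use that $S_i^y$ and the single-unit covariances of readouts and residuals become independent of $i$ in mean square (Appendix A). Equation 5 then reads

$$\mathbf C^\phi=\Pi(\mathcal S_1,\mathcal S_2)\Delta+o(1),\qquad\Delta=\operatorname{tr}\boldsymbol\Delta.$$

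Taking the trace gives $C^\phi=\operatorname{tr}\Pi(\mathcal S_1,\mathcal S_2)\Delta+o(1)$. We may solve this for $\Delta$, because $|\operatorname{tr}\Pi|\ge1/2$ for $|u|,|v|\le1/(10L)$, so $1/\operatorname{tr}\Pi$ has exponentially bounded coefficients. Substitution in $\operatorname{tr}[\mathbf C^\phi(t_1,t_2)\mathbf C^\phi(t_3,t_4)^T]$ gives the $M_J$ term of Eq. 7. The entries with $i=j$ contribute $C^\phi\otimes C^\phi+o(1)$, which we subtract. ∎

*Effective Dimension.*—We now keep the units of Theorem 2 and specialize to *isotropic* couplings. These are matrices $J=O_1\Sigma O_2$, with $O_1,O_2$ independent Haar orthogonal and $\Sigma$ bounded and diagonal with a limiting distribution. We also include couplings $J_{ij}=X_{ij}/\sqrt N$ drawn from a centered i.i.d. array with finite fifth moment. Define

$$g^2=\lim\operatorname{tr}JJ^T>0,\qquad \chi=g^{-4}\lim\operatorname{tr}(JJ^T)^2-1\ge0.$$

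Thus $\chi$ is the relative variance of the squared singular values. It equals one for i.i.d. couplings and zero for $J=gO$.

The single-unit order parameters converge to those of the usual DMFT, in which $\eta$ is Gaussian with covariance $g^2C^\phi$ (Appendix A). They do not depend on $\chi$. For any readout, almost surely (Appendix C),

$$\psi^y=V_{13}\,C^{\phi y}\otimes C^{\phi y}+V_{24}\,C^{y\phi}\otimes C^{y\phi}+\chi V_{13}V_{24}\,C^\phi\otimes C^\phi+o(1), \tag{14}$$

$$\text{where }V_{kl}=g^2\mathcal S_k^y\mathcal S_l^y\,(1-g^2\mathcal S_k\mathcal S_l)^{-1}.$$

For $\chi=1$ and $y\in\{\phi,x\}$, this is the time-domain form of Eqs. 3 and 4 of [5], with no stationarity assumed.

If $C^y(t,t)$ has a positive limit, the participation ratio $\mathrm{PR}^y=(\operatorname{tr}\mathbf C^y)^2/\operatorname{tr}[(\mathbf C^y)^2]$ at time $t$ satisfies

$$\frac1{\mathrm{PR}^y}=1+\frac{\psi^y(t,t,t,t)}{C^y(t,t)^2}+o(1).$$

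At equal times, the coefficient of $\chi$ in Eq. 14 is a sum of squares (Eq. 18). Hence the limit of $1/\mathrm{PR}^y$ is affine and nondecreasing in $\chi$. At fixed $g$, orthogonal couplings maximize the dimension among isotropic couplings, for every such unit, readout, and time.

*Temporal structure of cross covariances.*—To connect with stationary states, take isotropic $J$ and $\phi_i=\tanh(\beta x_i)$, $\beta>0$, with $x(0)$ standard Gaussian and

$$dx_i=(-x_i+\eta_i)\,dt+\sigma\,d\xi_i\qquad\text{or}\qquad x_i(t+1)=\eta_i(t)+\sigma\xi_i(t+1).$$

The limiting response is $S(t,s)=\alpha(t)k(t-s)$, where $\alpha(t)$ is the mean slope of the nonlinearity. The filter has transform $\hat k(\omega)=1/(1+i\omega)$ or $e^{-i\omega}$, respectively. Appendix D proves the following.

**Proposition 4.** *(a) Suppose the single-site solution becomes stationary: $\alpha(t)\to\alpha<1/g$ and $C^\phi(t,t+\tau)\to C^\phi(\tau)$. Then $\lim_{t\to\infty}\lim_{N\to\infty}\psi^\phi(t,t+\tau_1,t,t+\tau_2)$ exists and has Fourier transform*

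$$\psi^\phi(\boldsymbol\omega)=\left(\frac{1+(\chi-1)|z|^2}{|1-z|^2}-1\right)C^\phi(\omega_1)C^\phi(\omega_2),\qquad z=g^2\alpha^2\hat k(\omega_1)\hat k(\omega_2). \tag{15}$$

*(b) In discrete time, the hypothesis of (a) holds whenever $\sigma>0$ or $g\beta>1$.*

*(c) Let $\sigma>0$. Suppose either that $\beta\|J\|\le c<1$, or that time is discrete and $2\|J\|\le\sigma$. Then the hypothesis of (a) holds, and Eq. 15 also holds when covariances are averaged over infinite time before $N\to\infty$.*

Part (b) includes noiseless networks above the transition to chaos. The second case of (c) allows arbitrarily large $\beta$, so it includes networks satisfying the mean-field criterion for chaos, $g^2\langle(d\phi/dx)^2\rangle>1$ [11].

The random-mode formula, Eq. 38 of [6], is Eq. 15 with $\chi-1$ equal to the inverse effective rank. That ensemble has $\chi>1$ and can only lower the dimension. The range $\chi<1$ has the opposite effect. In case (b), $C^\phi(\tau)$ vanishes for $\tau\neq0$, so with $\nu=g^2\alpha^2$,

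$$\mathrm{PR}^\phi=\frac{1-\nu^2}{1+(\chi-1)\nu^2}.$$

Orthogonal couplings then give full dimension, $\mathrm{PR}^\phi=1$.

*Structured disorder.*—Proposition 3(b) allows variances and reciprocal correlations that depend on cell type or position. Part (c) allows learned additions of bounded norm and rank $o(N)$. Theorem 2 applies to every bounded orthogonally invariant ensemble, however non-normal.

As an example, take Gaussian couplings with $\mathbb EJ_{ij}^2=g^2/N$ and $\mathbb EJ_{ij}J_{ji}=\gamma/N$. Let $\mathcal R_k$ be the mean single-unit response of $\phi$, acting on the $k$th time. The operator $M_J$ in Eq. 7 becomes (Appendix C)

$$\frac{1-\gamma^2\mathcal R_1\mathcal R_2\mathcal R_3\mathcal R_4}{(1-g^2\mathcal R_1\mathcal R_3)(1-g^2\mathcal R_2\mathcal R_4)(1-\gamma\mathcal R_1\mathcal R_4)(1-\gamma\mathcal R_2\mathcal R_3)}, \tag{16}$$

the time-domain form of the partially symmetric result of [5].

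We now prove Theorem 1(b). Suppose $\ell_k(J)\not\to0$. Choose ordered words $XY^T$ attaining at least half the supremum in Eq. 3, where $X$ and $Y$ are words in $J$ alone. Give each unit one scalar Gaussian $\xi_i$. A step in which each unit emits a multiple of $\xi_i$, or of its preceding input, applies one diagonal factor. Thus, in $k+2$ linear steps, unit $i$ obtains $p_i=(X\xi)_i$ and then $q_i=(Y\xi)_i$.

In two further steps, let the unit emit $\cos p_i$ and $\cos q_i$. Because $\langle\sin p_i\rangle=\langle\sin q_i\rangle=0$, the kernel $S_i(t,\cdot)$ vanishes at these two times. The outputs are therefore their own residuals, and

$$\operatorname{Cov}(\cos p_i,\cos q_j)=e^{-(\langle p_i^2\rangle+\langle q_j^2\rangle)/2}\big[\cosh\big((XY^T)_{ij}\big)-1\big]\ge\frac{(XY^T)_{ij}^2}{K}.$$

By Jensen's inequality, the left side of Eq. 4 is at least $\ell_k^2/K$. If the error in Eq. 5 vanished at all pairs of times, multiplying by $1-\mathbf SJ$ and its transpose would contradict this. ∎

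Small entries and orthogonality are therefore not sufficient. For the normalized Walsh–Hadamard matrix and $D$ a nonconstant Walsh sign pattern, $JDJ$ is a permutation without fixed points. Hence $\ell_2=1$, and linear equivalence fails for suitable units.

*Discussion.*—Ordered words are the covariance matrices of linear networks with arbitrary gains. Theorem 1 thus says that all nonlinear networks on $J$ are linearly equivalent exactly when all linear networks on $J$ have weak pairwise correlations at most sites. By the Hoffman–Wielandt inequality, Eq. 5 also matches the eigenvalue distributions of the equal-time covariance matrices.

Our constants grow with $T$. Outside Proposition 4(c), we have not exchanged the long-time and large-$N$ limits. In particular, we do not prove the formula of [5] for infinite-time averages of noiseless chaos. Couplings of diverging norm, as arise with strong mean inhibition, also lie outside our results.

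---

*Appendix A: Single-site DMFT.*—Assume the hypotheses of Theorem 2. We write $\approx$ for equality up to a term whose mean square, over the noise and a uniform site, tends to zero uniformly in time.

**Cavity statistics are site-independent.** Let $q_i$ be $\Gamma_i(t,s)$ or $Z_i(t)\cdot Z_i'(s)$, regarded as a function of the data $(A,B,A',B')$. By Eq. 12,

$$\Gamma_i=U_i^{-1}H_{ii},\qquad Z_i\cdot Z_i'=(U_i^{-1}\nabla\eta_i)\cdot(U_i'^{-1}\nabla\eta_i')-(\Gamma_iB_i)\cdot(\Gamma_i'B_i').$$

So $q_i$ is obtained by products and causal inverses from the data at site $i$ and the $i$th diagonal entries of the series in Eq. 10.

Let a superscript $\pi$ mean that each site $i$ is given the data of site $\pi(i)$. Absorbing signs into $D_0$, homogeneity gives $\sum_i|W^\pi_{ii}-W_{\pi(i)\pi(i)}|=o(N)$ for words of each length. Consequently

$$\sum_i|q_i^\pi-q_{\pi(i)}|=o(N)$$

uniformly in $\pi$ and the data.

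Fix the data, and let $\pi$ be a uniformly random product of $\lfloor\lambda N\rfloor$ disjoint transpositions. We have

$$w_i^\pi-w_i=w_i(A^\pi-A)^{(i)}H^{\pi(i)},\qquad Z_i^\pi-Z_i=(w_i^\pi-w_i)B^{\pi(i)}+w_i(B^\pi-B)^{(i)}.$$

These differences are bounded by time integrals of $K\big(\sum_{l\ne i,\ \pi(l)\ne l}w_{il}^2\big)^{1/2}$. Given that $i$ is moved, any other site is moved with probability at most $2\lambda$. The conditional mean of $|q_i^\pi-q_i|$ is therefore at most $K\sqrt\lambda$. Under the same conditioning, $\pi(i)$ is uniform among the other sites. Hence

$$N^{-2}\sum_{i,j}|q_i-q_j|\le K\sqrt\lambda+o(1)/\lambda.$$

Let $N\to\infty$ and then $\lambda\to0$. Since $q_i$ is also bounded and rigid, the Poincaré inequality gives

$$\Gamma_i\approx\Gamma,\qquad Z_i(t)\cdot Z_i'(s)\approx Q_\theta(t,s),$$

where the right sides are averages over sites and noise at fixed $\theta$.

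**The cavity field is Gaussian.** Set $z_i=\eta_i-\Gamma\phi_i$. It is centered by oddness, and $\nabla z_i=Z_i+(\Gamma_i-\Gamma)\nabla\phi_i\approx Z_i$. By Eq. 8, its site-averaged covariance is $Q=\int_0^1Q_\theta\,d\theta+o(1)$.

Let $\zeta$ be an independent centered Gaussian process with covariance $Q$. Let $f(z,\xi_i)$ have two bounded derivatives, and denote its functional derivatives in $z$ by $f_s,f_{ts}$. Equation 8 and integration by parts in $\zeta$ give

$$\begin{aligned}\frac d{d\lambda}\big\langle f(\sqrt\lambda z_i+\sqrt{1-\lambda}\,\zeta,\xi_i)\big\rangle={}&\frac12\iint dt\,ds\,\big\langle f_{ts}\,[\nabla z_i(t)\cdot\nabla z_i'(s)-Q(t,s)]\big\rangle\\&+\frac1{2\sqrt\lambda}\int ds\,\big\langle\partial_{\xi_i}f_s\cdot(\nabla_{\xi_i}z_i(s))'\big\rangle.\end{aligned} \tag{17}$$

The site average of the absolute value of the first term vanishes, because $f_{ts}$ is independent of $\theta$. That of the second is $o(1)/\sqrt\lambda$, because $Z_i'$ has no component along $\xi_i$. Integrating over $\lambda$ yields $\langle f(z_i,\xi_i)\rangle\approx\langle f(\zeta,\xi_i)\rangle$. By Cauchy–Schwarz, this also holds for products of two odd such functionals, since these have bounded second moments along the interpolation.

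The field $\eta_i$ solves the causal equation $\eta_i=z_i+\Gamma F(\eta_i,\xi_i)$ exactly. Differentiating this equation shows that $y_i$, $S^y\eta_i$, $A_i^y$, and the kernel of $(1-\Gamma A_i)^{-1}$ are functionals of $(z_i,\xi_i)$ with two bounded derivatives. These functionals are the same at every site. Moreover, $U_i=(1-\Gamma_iA_i)^{-1}\approx(1-\Gamma A_i)^{-1}$. Thus $S_i^y$, $\mathbf C_{ii}^{yy'}$, and the residual autocovariances agree, in the sense of $\approx$, with those of the single process $\eta=\zeta+\Gamma F(\eta,\xi)$.

**Closure for isotropic couplings.** Here $\operatorname{tr}J^m(J^T)^n\to g^{2m}\delta_{mn}$ (Appendix C). Equation 6 gives $\operatorname{tr}\langle H\rangle=o(1)$. Since $H_{ii}=U_i\Gamma_i$, it follows that $\Gamma=o(1)$. Equation 5 then gives

$$Q=\operatorname{tr}(J\mathbf C^\phi J^T)+o(1)=g^2C^\phi+o(1).$$

So $C^\phi=\Phi(g^2C^\phi)+o(1)$, where $\Phi(Q)$ is the output covariance of one unit driven by a centered Gaussian field of covariance $Q$. For bounded covariances, Gaussian interpolation gives

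$$|\Phi(Q)-\Phi(\tilde Q)|(t,s)\le K\iint_{u,v<\max(t,s)}|Q-\tilde Q|(u,v)\,du\,dv.$$

By Grönwall's inequality, $C^\phi$ is uniformly Cauchy in $N$ and converges to the unique bounded solution of $C=\Phi(g^2C)$. The other order parameters converge with it.

*Appendix B: Coupling ensembles.*—We combine concentration with a union bound over diagonal matrices, a device used for asymptotic freeness in [12]. Let $f=\operatorname{tr}(Y^TW)$, where $W$ is a word of length $k$ and $Y$ is a test matrix.

**Part (a).** Write $J=OJ_0O^T$, with $O$ Haar on $SO(N)$ and independent of $J_0$, and condition on $J_0$ with $\|J_0\|\le L$. Let $Y$ have at most one nonzero entry per row, with $\|Y\|_2\le1$. Then $f$ is $2kL^kN^{-1/2}$-Lipschitz in $O$ for the Frobenius norm.

A $\lambda$-Lipschitz function on $SO(N)$ deviates from its mean by $u$ with probability at most $2e^{-cNu^2/\lambda^2}$, for a universal $c>0$ [13]. Round the entries of $Y$ and the $D_l$ toward zero to multiples of $1/N$. This changes $f$ by at most $(k+2)L^k/N$ and leaves at most $e^{KkN\log N}$ choices. A union bound gives, outside an event of probability $2e^{-kN}$,

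$$\sup_{Y,W}|f-\mathbb Ef|\le K^k\sqrt{\log N/N}.$$

These probabilities are summable over $k$ and $N$.

Conjugation by sign matrices gives $\mathbb EW_{ij}=0$ for $i\ne j$. Taking the supremum over off-diagonal $Y$ therefore yields $\ell_k\le K^k\sqrt{\log N/N}$. Conjugation by signed permutations shows that $\mathbb E\operatorname{tr}W$ is unchanged by relabeling the $D_l$. Taking $Y=1$ yields homogeneity.

**Part (b).** Here constants may depend on $k$. Expand $\mathbb EW_{ij}$ over walks from $i$ to $j$. Only walks that use each of their undirected edges at least twice contribute. An edge $\{l,m\}$ used $n$ times contributes at most $b_N^{n-2}\mathbb E(J_{lm}^2+J_{ml}^2)$. For each walk shape, summing labels along a spanning tree rooted at $i$ gives at most $K$. If $i\ne j$, some edge is used an odd number of times, which supplies a factor $b_N$. Thus

$$|\mathbb EW_{ij}|\le Kb_N\quad(i\ne j),\qquad \mathbb E\operatorname{tr}WW^T\le K.$$

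Now let $Y$ be a signed partial permutation matrix. There are at most $(2N+1)^N$ of these. On the convex set $\|J\|\le L$, the function $f$ has gradient at most $KN^{-1/2}$ and Hessian norm at most $K/N$. It is therefore the difference of the convex $KN^{-1/2}$-Lipschitz functions $f+K\operatorname{tr}J^TJ$ and $K\operatorname{tr}J^TJ$.

Extend each of these to all matrices by the supremum of its tangent planes, and call the difference $\tilde f$. Both $f$ and $\tilde f$ have bounded second moments, and they agree when $\|J\|\le L$. Hence $\mathbb E\tilde f-\mathbb Ef\to0$ uniformly.

Talagrand's inequality [14] states that a convex $\lambda$-Lipschitz function of independent blocks of diameter at most $b$ deviates from its mean by $u$ with probability at most $Ke^{-u^2/(K\lambda^2b^2)}$. For $\tilde f$, this bound is $Ke^{-Nu^2/(Kb_N^2)}$. Since $b_N^2\log N\to0$, the same union bound gives $\sup_{Y,W}|f-\mathbb Ef|\to0$ almost surely. Homogeneity follows as before.

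If $\ell_k\ge c>0$, some ordered word has off-diagonal entries of magnitude at least $c/2$ in a fixed positive fraction of its rows. A column contains at most $4L^{2k}/c^2$ such entries. So a number of them proportional to $N$ lie in distinct rows and columns. Their signs define an off-diagonal $Y$ with $f$ bounded away from zero, whereas $|\mathbb Ef|\le Kb_N$. This is impossible for large $N$.

**Part (c).** Adding $E$ changes every word of fixed length by $o(1)$ in $\|\cdot\|_2$. This norm dominates both the trace and the quantity in Eq. 3.

For i.i.d. entries with finite fifth moment, $\|J\|$ is almost surely bounded [15], and eventually $\max|J_{ij}|\le N^{-1/10}$. Truncating at this level, recentering, and deleting the diagonal change $J$ by $o(1)$ in operator norm. Parts (b) and (c) then apply.

*Appendix C: Deriving Eqs. 14 and 16.*—Isotropic matrices converge in moments to $R$-diagonal elements [16–18], almost surely by Appendix B. This means that the limiting trace of a product of $J$'s and $J^T$'s is a sum over noncrossing partitions of its letters into even, alternating blocks. Each block carries a weight depending only on its size. Evaluating $\operatorname{tr}JJ^T$ and $\operatorname{tr}(JJ^T)^2$ gives weights $g^2$ and $(\chi-1)g^4$ for sizes two and four.

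In $J^m(J^T)^nJ^{n'}(J^T)^{m'}$, an alternating block takes at most one letter from each of the four runs. Pairs join cyclically adjacent runs. There is at most one block of size four, since two would cross. The numbers of blocks of each type determine the partition.

Since $y=r^y+\sum_{m\ge1}S^yS^{m-1}J^mr$ when the responses are site-independent, Eq. 4 and Appendix A give

$$\mathbf C^y=\sum_{m,n\ge0}c_{mn}J^m(J^T)^n+o(1).$$

Writing $\Delta^{yy'}$ for the site-averaged residual covariances, the coefficients are $c_{00}=\Delta^{yy}$ and, for $m,n\ge1$,

$$c_{m0}=\mathcal S_1^y\mathcal S_1^{m-1}\Delta^{\phi y},\quad c_{0n}=\mathcal S_2^y\mathcal S_2^{n-1}\Delta^{y\phi},\quad c_{mn}=\mathcal S_1^y\mathcal S_1^{m-1}\mathcal S_2^y\mathcal S_2^{n-1}\Delta^{\phi\phi}.$$

They decay factorially, so limits may be taken term by term.

Summing over pairs internal to one covariance matrix replaces $c_{pq}$ by $\hat c_{pq}=\sum_{k\ge0}g^{2k}c_{p+k,q+k}$. The same sums compute the traces $C^{yy'}$. Hence, up to $o(1)$, $\hat c$ is given by the formulas for $c$ with every $\Delta$ replaced by $C$. The remaining blocks give

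$$\psi^y+C^y\otimes C^y=\sum_{p,q\ge0}g^{2(p+q)}\big[\hat c_{pq}\otimes\hat c_{pq}+(\chi-1)g^4\,\hat c_{p+1,q+1}\otimes\hat c_{p+1,q+1}\big]+o(1). \tag{18}$$

Terms with $p,q\ge1$ thus acquire a factor $\chi$. Summing the geometric series gives Eq. 14.

For partially symmetric Gaussian couplings, limiting traces are sums over noncrossing pairings, with weight $g^2$ for unlike letters and $\gamma$ for like letters [18]. The four runs in $M_J$ carry $u_1,u_2,u_4,u_3$ in cyclic order. Pairs internal to a run fill the gaps between its other letters, and each gap contributes $h(u)=\lim\operatorname{tr}(1-uJ)^{-1}$. A run therefore contributes one factor $h(u_k)$, and a factor $R_k=u_kh(u_k)$ for each externally paired letter.

Adjacent runs give four geometric series. Opposite runs can be joined along only one of the two diagonals, which gives the factor

$$(1-\gamma R_1R_4)^{-1}+(1-\gamma R_2R_3)^{-1}-1.$$

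The denominator of $M_J$ cancels the factors $h$ and the series for the pairs $(1,2)$ and $(3,4)$. Finally, Eqs. 2 and 6 give $\langle A_iU_i\rangle\approx S\,h(S)$. This proves Eq. 16.

*Appendix D: Stationary states.*—Constants here may depend on the model parameters and the lag $\tau$, but not on $N$ or $t$.

**Part (a).** Choose $\bar\alpha\in(\alpha,1/g)$ and $t_0$ such that $\alpha(t)\le\bar\alpha$ for $t\ge t_0$. The mass of $S^p(t,\cdot)$ is at most the mean of $\prod_j\alpha(t_j)$ over the first $p$ points of a backward walk from $t$ with step law $k$, taking $\alpha=0$ at negative times. The number of visits to $[0,t_0]$ is bounded in discrete time. In continuous time, it is dominated by one plus a Poisson variable of mean $t_0$.

The mass is therefore at most $K\bar\alpha^p$, so $|\hat c_{pq}|\le K\bar\alpha^{p+q}$ at $N=\infty$. Dominated convergence lets us take $t\to\infty$ in Eq. 18. In Fourier space, $V_{24}$ becomes $z/(1-z)$ and $V_{13}$ its conjugate, giving Eq. 15.

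**Part (b).** The single-site $x(t)$ is Gaussian. By oddness and induction, its values at distinct times are uncorrelated. Its variance obeys

$$v_{t+1}=\sigma^2+g^2\langle\tanh^2(\beta\sqrt{v_t}\,\zeta)\rangle,$$

with $\zeta$ standard Gaussian. This map is increasing and bounded, so $v_t$ converges monotonically to some $v$. If $\sigma>0$ or $g\beta>1$, the map exceeds the identity near zero, so $v>0$. Integration by parts and the strict Cauchy–Schwarz inequality give $\alpha^2=\langle\zeta\phi\rangle^2/v<\langle\phi^2\rangle/v\le g^{-2}$.

**Part (c).** In both cases the stationary law is unique and ergodic, by contraction or by Doeblin's condition. Time averages therefore equal stationary averages. It suffices to show that $\mathbf C^\phi(t,t+\tau)$ approaches its stationary value in $\|\cdot\|_2$, uniformly in $N$.

If $\beta\|J\|\le c<1$, solutions driven by the same noise approach each other exponentially, at a rate independent of $N$. The tangent dynamics contract as well, so the Poincaré inequality bounds all covariance matrices in operator norm. Couple the network to a stationary solution and use

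$$\|\operatorname{Cov}(u,v)\|_2^2\le\|\operatorname{Cov}(v,v)\|\,N^{-1}\langle|u|^2\rangle.$$

This gives the required convergence. The mean slope converges uniformly in $N$ by the same coupling, and $g\alpha\le c$. So the hypothesis of (a) holds.

Now let time be discrete and $2\|J\|\le\sigma$. Part (b) supplies the hypothesis of (a). Let $\mathcal P$ be the transition operator. For bounded $f$ and standard Gaussian $\xi\in\mathbb R^N$, define

$$\bar f(h)=\langle f(h+\sigma\xi)\rangle,\qquad \mathcal V(f)=\sup_h\operatorname{Var}f(h+\sigma\xi).$$

Then $\mathcal Pf(x)=\bar f(J\phi(x))$. Let $x$ have independent coordinates. Resampling coordinate $i$ shifts $h=J\phi(x)$ by $u_i=s_iJe_i$, with $|s_i|\le2$, and

$$\bar f(h+u_i)-\bar f(h)=\langle f(h+\sigma\xi)(\Lambda_i-1)\rangle,\qquad \Lambda_i=e^{u_i\cdot\xi/\sigma-|u_i|^2/2\sigma^2}.$$

The variables $\Lambda_i-1$ have Gram matrix $(e^{u_i\cdot u_j/\sigma^2}-1)_{ij}$. The matrix $(u_i\cdot u_j/\sigma^2)_{ij}$ has norm at most one, and the operator norm is submultiplicative under entrywise products. The Gram matrix therefore has norm at most $e-1$, so the squared increments sum to at most $(e-1)\mathcal V(f)$. The Efron–Stein inequality gives

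$$\operatorname{Var}\mathcal Pf(x)\le\kappa\,\mathcal V(f),\qquad \kappa=(e-1)/2<1.$$

In particular, $\mathcal V(\mathcal P^tf)\le\kappa^t\mathcal V(f)$. Decomposing the variance over time steps gives $\operatorname{Var}f(x(t))\le\mathcal V(f)/(1-\kappa)$. Taking $f$ linear in $\phi$ bounds the covariance matrices in operator norm, at all times and in the stationary state.

Finally, take $f(x)=\langle\phi(0)^TY\phi(\tau)\mid x(0)=x\rangle$ with $\|Y\|\le1$. This function is $K\sqrt N$-Lipschitz, so $\mathcal V(f)\le KN$. Gaussian integration by parts gives $|\nabla\bar f|\le\mathcal V(f)^{1/2}/\sigma$ for any bounded $f$. Applying this to $\mathcal P^{t-1}f$ and using $|J\phi|\le L\sqrt N$ shows that $\mathcal P^tf$ has oscillation at most $KN\kappa^{t/2}$. Choosing $Y$ proportional to the difference of the two covariance matrices yields

$$\|\mathbf C^\phi(t,t+\tau)-\mathbf C^\phi_{\rm stat}(\tau)\|_2^2\le K\kappa^{t/2}.\qquad∎$$

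---

[1] H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

[3] Z. Fan, T. Misiakiewicz, L. Wang, and G. G. Wen, arXiv:2607.10102.

[4] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, arXiv:2604.11729.

[5] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, *Dimension of activity in random neural networks*, Phys. Rev. Lett. **131**, 118401 (2023); arXiv:2207.12373.

[6] D. G. Clark, O. Marschall, A. van Meegen, and A. Litwin-Kumar, *Connectivity structure and dynamics of nonlinear recurrent neural networks*, arXiv:2409.01969.

[7] X. Shen and Y. Hu, *Covariance spectrum in nonlinear recurrent neural networks*, arXiv:2508.05288.

[8] D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489.

[9] A. J. Wakhloo (2026), as cited and described in [8], Ref. 24.

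[10] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[11] L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).

[12] D. Jekel and S. Kunnawalkam Elayavalli, arXiv:2404.17114.

[13] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Theorem 5.17.

[14] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995), Sec. 4.1.

[15] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988).

[16] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[17] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006), Lecture 15.

[18] K. Adhikari and A. Bose, Random Matrices Theory Appl. **8**, 1950007 (2019).
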